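\documentclass[aps,pra,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Central Limit Theorem for the Discrete Beam Splitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bu, Gu, and Jaffe showed that the convolution powers of a zero-mean qudit state $\rho$ converge in Hilbert--Schmidt norm to its mean state $\M(\rho)$, at a rate set by the magic gap. The convolution is that of a discrete beam splitter whose two parameters are invertible modulo the local dimension. We give a short, self-contained proof with the same constant. It rests on an exact identity: each convolution power of $\rho$ is the sum of the corresponding powers of $\M(\rho)$ and of $\rho-\M(\rho)$. No structure theory of stabilizer groups is needed. We also obtain their extremality theorem for the mean state, for R\'enyi orders $\alpha\ge1$, from one group average, without a Clifford normal form.
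\end{abstract}

\maketitle

\section{Introduction}

For continuous-variable quantum systems, the central limit theorem goes back to Cushen and Hudson~\cite{CH}, and its limits are Gaussian states. For discrete-variable (DV) systems, Bu, Gu, and Jaffe~\cite{BGJ} found a counterpart whose limits are stabilizer states~\cite{Gottesman,Gross}. They attach to a state $\rho$ a mean state $\M(\rho)$ and a magic gap $MG(\rho)$, and define a convolution $\boxtimes$ by a discrete beam splitter. For zero-mean $\rho$, their central limit theorem~\cite[Theorem 24]{BGJ} states that
\begin{equation}\label{eq:clt}
\norm{\boxtimes^N\rho-\M(\rho)}_2\le(1-MG(\rho))^N\norm{\rho-\M(\rho)}_2 .
\end{equation}
A second theorem~\cite[Theorem 4]{BGJ} identifies $\M(\rho)$ as the minimal stabilizer-projection state (MSPS) nearest to $\rho$. The proofs appear in the companion paper~\cite[Theorems 95 and 22]{BGJb}.

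That treatment begins with the structure of the set $S$ where the characteristic function of $\rho$ has modulus one. It shows that $S$ labels commuting operators, that $S$ is a subgroup, and that a Clifford unitary brings it to a normal form. How much of this do the two theorems need? The central limit theorem needs only that $S$ is closed under scalar multiples. The extremality theorem needs a group, but no normal form.

\subsection{Summary of Main Results}

\begin{enumerate}
\item For a beam splitter with parameters invertible modulo the local dimension $d$, and for every state $\rho$, Theorem~\ref{thm:clt} gives
\begin{equation}\label{eq:split}
\boxtimes^N\rho=\boxtimes^N\M(\rho)+\boxtimes^N\big(\rho-\M(\rho)\big).
\end{equation}
For zero-mean $\rho$ the first term is $\M(\rho)$. Parseval's identity bounds the second, and \eqref{eq:clt} follows. The proof does not even use that $\M(\rho)$ is a state.

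\item The same argument covers different zero-mean inputs with a common mean state, convolved with any bracketing; see Corollary~\ref{cor:tree}.

\item For every $d\ge2$, the mean state is proportional to the average of the phased Weyl operators that fix $\rho$. This gives its extremality for R\'enyi orders $\alpha\in[1,\infty]$; see Theorem~\ref{thm:ext}.
\end{enumerate}

The two theorems are due to Bu, Gu, and Jaffe; our contribution is the shorter route to them. Their convergence estimate is already brief once its lemmas are granted, and we keep its analytic ingredients, namely convolution-multiplication duality and Parseval's identity. What we remove is the structure theory before that estimate and the formula for the characteristic function of an $N$-fold convolution. Table~\ref{tab} compares the steps. The earlier estimate is written out in its entropic form in~\cite[Theorem 15]{Ruzsa}, where a nonzero mean is also allowed.

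Several other ideas have earlier sources. Closure of $S$ under scalar multiples is part of~\cite[Lemma 14]{BGJb}. Averaging a stabilizer group is standard~\cite{Gottesman,Gross}. For pure states, the eigenvector description of $S$ is used in~\cite[Sec.~2.2]{XKZF}. Comparing supports to prove extremality comes from~\cite{BGJb}; see also~\cite[Appendix C]{XKZFW}. Subtracting the limit before applying Parseval's identity is the classical method for random walks on finite groups~\cite{DS}. None of these works is needed to check the proofs below.

\begin{table*}
\begin{tabular}{|l|l|l|}
\hline
Step & Earlier proofs & This paper\\
\hline
Facts about $S$ & Commutativity and additivity \cite[Lemmas 14, 15, 17]{BGJb} & Only scalar multiples, for Theorem~\ref{thm:clt}\\
Iteration & Product of $N+1$ characteristic functions \cite[Eq.~(13)]{Ruzsa} & The splitting \eqref{eq:split} and a one-step bound\\
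\hline
$\M(\rho)$ is an MSPS & Clifford normal form \cite[Proposition 13]{BGJb} & Average of a finite group $G$\\
Support of $\M(\rho)$ & Normal form and a Weyl twirl \cite[Lemmas 16, 18, Eq.~(22)]{BGJb} & $G$ fixes $\rho$ by definition\\
Minimality & Comparison of Weyl coefficients \cite[Theorem 22]{BGJb} & A competitor's generators lie in $G$\\
\hline
\end{tabular}
\caption{\label{tab}Steps in the proofs of the central limit theorem (top) and of extremality (bottom).}
\end{table*}

\section{Preliminaries}

Fix $d\ge2$ and $n\ge1$, and put $\xi=e^{2\pi i/d}$. The $n$-qudit space has basis $\ket{k}$, $k\in\Z_d^n$. For $x=(p,q)\in\Z_d^n\times\Z_d^n$, the Weyl operator $w(x)$ is a phase times the unitary $\ket k\mapsto\xi^{p\cdot k}\ket{k+q}$, with $w(0)=I$. For odd $d$ we use the phases of~\cite{BGJ}, that is,
\begin{equation}\label{eq:weyl}
w(p,q)\ket{k}=\xi^{p\cdot(k+q/2)}\ket{k+q},
\end{equation}
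where $1/2$ is taken in $\Z_d$. Even $d$ occurs only in the discussion of the mean state, where the choice of phases is irrelevant.

The \emph{phased Weyl operators} $c\,w(x)$, $|c|=1$, form a group in which any two elements commute up to a scalar. Also $\Tr[w(x)^\dag w(y)]=d^n\delta_{x,y}$. Hence the characteristic function $\Xi_A(x)=\Tr[A\,w(x)^\dag]$ of any operator $A$ satisfies
\begin{equation}\label{eq:parseval}
A=\frac1{d^n}\sum_x\Xi_A(x)w(x),\qquad
\norm{A}_2^2=\frac1{d^n}\sum_x|\Xi_A(x)|^2,
\end{equation}
where $\norm{A}_2^2=\Tr[A^\dag A]$.

\begin{Def}[\bf MSPS]
An MSPS is a state $Q/\Tr Q$, where $Q\neq0$ is the orthogonal projection onto the common fixed space of a commuting family of phased Weyl operators.
\end{Def}

This is~\cite[Definition 6]{BGJb}. For prime $d$ it agrees with the product form in~\cite{BGJ}. Indeed, the family generates a group whose only scalar is $I$, so every element has $g^d=I$. A basis $g_1,\dots,g_r$ of this group over $\Z_d$ gives $Q=\prod_i\big(d^{-1}\sum_{k\in\Z_d}g_i^k\big)$ and $\Tr Q=d^{n-r}$. Conversely, such a product projects onto the common fixed space of the $g_i$.

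\begin{lem}\label{lem:cs}
Let $\rho$ be a state and $g$ a unitary. Then $|\Tr[\rho g]|\le1$. Equality holds iff $g\rho=c\rho$ for some scalar $c$, and then $c=\Tr[\rho g]$.
\end{lem}

\begin{proof}
The number $\Tr[\rho g]$ is the Hilbert--Schmidt inner product of the unit vectors $\rho^{1/2}$ and $g\rho^{1/2}$. By Cauchy--Schwarz its modulus is at most $1$, and equality forces $g\rho^{1/2}=c\rho^{1/2}$, so $g\rho=c\rho$. Conversely, if $g\rho=c\rho$, taking norms gives $|c|=1$ and taking traces gives $c=\Tr[\rho g]$.
\end{proof}

\section{Mean state}

For a state $\rho$ we have $\Xi_\rho(x)=\overline{\Tr[\rho w(x)]}$. By Lemma~\ref{lem:cs}, $|\Xi_\rho|\le1$ and
\begin{equation}\label{eq:S}
S:=\{x:|\Xi_\rho(x)|=1\}=\{x:w(x)\rho\in\mathbb{C}\rho\}.
\end{equation}
The following notions are those of~\cite{BGJ}.

\begin{Def}[\bf Mean state and magic gap]
The mean state is $\M(\rho)=d^{-n}\sum_{x\in S}\Xi_\rho(x)w(x)$. The state $\rho$ has zero mean if $\Xi_\rho=1$ on $S$. The magic gap is
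\[
MG(\rho)=1-\max_{x\notin S}|\Xi_\rho(x)|
\]
if $\rho\ne\M(\rho)$, and $MG(\rho)=0$ otherwise.
\end{Def}

The rest of this section is not used for the central limit theorem. For $1<\alpha<\infty$, put
\begin{align*}
H_\alpha(\rho)&=\tfrac1{1-\alpha}\log\Tr\rho^\alpha,\\
D_\alpha(\rho\|\sigma)&=\tfrac1{\alpha-1}\log\Tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .
\end{align*}
As usual, $D_\alpha=\infty$ unless the support of $\sigma$ contains that of $\rho$, and powers of $\sigma$ are taken on its support. The cases $\alpha=1,\infty$ are defined by limits.

\begin{thm}[\bf Extremality]\label{thm:ext}
Let $d\ge2$, let $\rho$ be an $n$-qudit state, and let $\alpha\in[1,\infty]$. Then $\M(\rho)$ is an MSPS, it is the unique minimizer of $D_\alpha(\rho\|\sigma)$ over all MSPS $\sigma$, and
\[
D_\alpha(\rho\|\M(\rho))=H_\alpha(\M(\rho))-H_\alpha(\rho).
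\]
\end{thm}

\begin{proof}
Let $G$ be the group of phased Weyl operators $g$ with $g\rho=\rho$. It is abelian, since applying $gh=c\,hg$ to $\rho$ gives $c=1$. By Lemma~\ref{lem:cs}, its elements are exactly $\Xi_\rho(x)w(x)$ for $x\in S$. So $\M(\rho)$ is a multiple of
\[
P=\frac1{|G|}\sum_{g\in G}g,
\]
the orthogonal projection onto the common fixed space of $G$. Since $\Tr\M(\rho)=\Xi_\rho(0)=1$, we see that $\M(\rho)=P/\Tr P$ is an MSPS. Also $P\rho=\rho$.

Let $\sigma=Q/\Tr Q$ be any MSPS. If $Q\rho\ne\rho$, then $D_\alpha(\rho\|\sigma)=\infty$. If $Q\rho=\rho$, then $\sigma$ is a scalar on the support of $\rho$, and the definitions give
\[
D_\alpha(\rho\|\sigma)=\log\Tr Q-H_\alpha(\rho)=H_\alpha(\sigma)-H_\alpha(\rho).
\]
In this case each operator $h$ in the family defining $Q$ satisfies $h\rho=hQ\rho=Q\rho=\rho$, so $h\in G$. Hence $P\le Q$, and $\Tr P<\Tr Q$ unless $Q=P$.
\end{proof}

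\section{Convolution in DV quantum systems}

From now on, $s$ and $t$ are invertible elements of $\Z_d$ with $s^2+t^2=1$. This forces $d$ to be odd, so \eqref{eq:weyl} applies. For prime $d$, invertibility is the standing assumption of~\cite{BGJ} that the parameter matrix has no zero entry.

\begin{Def}[\bf Beam-splitter convolution]
For $i,j\in\Z_d^n$, let $U\ket{i,j}=\ket{si+tj,\,ti-sj}$. For $n$-qudit operators $A$ and $B$, put
\[
A\boxtimes B=\Tr_2\big[U(A\otimes B)U^\dag\big],
\]
where $\Tr_2$ is the trace over the second factor. Set $\boxtimes^0A=A$ and $\boxtimes^{N+1}A=(\boxtimes^NA)\boxtimes A$.
\end{Def}

We allow arbitrary operators here, because we shall convolve differences of states. Identity \eqref{eq:dual} below is the duality of~\cite[Proposition 11]{BGJ}.

\begin{prop}\label{prop:conv}
For all integers $a\ge0$ and all operators $A,B$,
\begin{align}
w(x)^a&=w(ax),\label{eq:power}\\
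\Xi_{A\boxtimes B}(x)&=\Xi_A(sx)\,\Xi_B(tx),\label{eq:dual}\\
\norm{A\boxtimes B}_2&\le\norm{A}_2\,\norm{\Xi_B}_\infty,\label{eq:young}
\end{align}
where $\norm{\Xi_B}_\infty=\max_x|\Xi_B(x)|$.
\end{prop}

\begin{proof}
Applying \eqref{eq:weyl} $a$ times shifts $k$ by $aq$, with total phase exponent $\sum_{j=0}^{a-1}p\cdot(k+jq+q/2)=ap\cdot(k+aq/2)$. This is \eqref{eq:power}.

By \eqref{eq:weyl} and $s^2+t^2=1$, both $U\,(w(sx)\otimes w(tx))$ and $(w(x)\otimes I)\,U$ send $\ket{i,j}$ to
\[
\xi^{p\cdot(si+tj+q/2)}\ket{si+tj+q,\;ti-sj}.
\]
Thus $U^\dag(w(x)^\dag\otimes I)U=w(sx)^\dag\otimes w(tx)^\dag$. Taking the trace against $A\otimes B$ gives \eqref{eq:dual}.

Since $x\mapsto sx$ is a bijection, \eqref{eq:dual} and \eqref{eq:parseval} give \eqref{eq:young}.
\end{proof}

\section{The central limit theorem}

\begin{thm}[\bf Central limit theorem]\label{thm:clt}
Let $s,t\in\Z_d$ be invertible with $s^2+t^2=1$. For every $n$-qudit state $\rho$ and every $N\ge0$, the identity \eqref{eq:split} holds, and
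\begin{equation}\label{eq:general}
\norm{\boxtimes^N\rho-\boxtimes^N\M(\rho)}_2\le(1-MG(\rho))^N\norm{\rho-\M(\rho)}_2 .
\end{equation}
If $\rho$ has zero mean, then $\boxtimes^N\M(\rho)=\M(\rho)$, so \eqref{eq:clt} holds. If $\rho\ne\M(\rho)$, then $MG(\rho)>0$, so the bounds decay exponentially in $N$.
\end{thm}

\begin{proof}
If $w(x)\rho$ is a multiple of $\rho$, the same is true for every power of $w(x)$. By \eqref{eq:power}, the operators $w(x)$, $w(sx)$, $w(tx)$ are powers of one another. So by \eqref{eq:S}, the indicator function of $S$ satisfies
\begin{equation}\label{eq:inv}
1_S(x)=1_S(sx)=1_S(tx).
\end{equation}
Split any operator as $A=A'+A''$, where $A'$ contains the terms of its Weyl expansion with $x\in S$, and $A''$ contains the others. By \eqref{eq:dual} and \eqref{eq:inv}, both parts respect convolution:
\begin{equation}\label{eq:parts}
(A\boxtimes B)'=A'\boxtimes B',\qquad (A\boxtimes B)''=A''\boxtimes B''.
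\end{equation}
Hence $\boxtimes^N\rho=\boxtimes^N\rho'+\boxtimes^N\rho''$. This is \eqref{eq:split}, because $\rho'=\M(\rho)$.

By the definition of the gap, $\norm{\Xi_{\rho''}}_\infty\le1-MG(\rho)$. So $N$ applications of \eqref{eq:young} to $\boxtimes^N\rho''$ give \eqref{eq:general}.

If $\rho$ has zero mean, then $\Xi_{\rho'}=1_S$, and \eqref{eq:dual} and \eqref{eq:inv} give $\rho'\boxtimes\rho'=\rho'$. Finally, if $\rho\ne\M(\rho)$, then $1-MG(\rho)$ is the largest of finitely many numbers below $1$.
\end{proof}

The constant cannot be lowered. For $0<\lambda<1$, the state $\rho=\lambda|0\rangle\langle0|+(1-\lambda)I/d^n$ has $S=\{0\}$ and $MG(\rho)=1-\lambda$. The function $\Xi_{\rho''}$ equals $\lambda$ at the points $(p,0)$ with $p\neq0$ and vanishes elsewhere. Thus $\boxtimes^N\rho''=\lambda^N\rho''$, and \eqref{eq:clt} is an equality for all $N$.

Since \eqref{eq:parts} concerns a single convolution, the inputs need not be equal, and the bracketing plays no role.

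\begin{cor}\label{cor:tree}
Let $\rho_0,\dots,\rho_N$ be zero-mean states with the same mean state $M$. Let $\tau$ be their convolution, in this order and with any bracketing. Each step may use its own invertible $s,t$ with $s^2+t^2=1$. Then
\[
\norm{\tau-M}_2\le\norm{\rho_0-M}_2\prod_{k=1}^N(1-MG(\rho_k)).
\]
\end{cor}

\begin{proof}
All inputs have the same set $S$, namely the support of $\Xi_M$. By \eqref{eq:parts} and $M\boxtimes M=M$, we have $\tau'=M$, and $\tau''=\tau-M$ is the convolution of the $\rho_k''$ with the same bracketing. By \eqref{eq:dual}, $\norm{\Xi_{A\boxtimes B}}_\infty\le\norm{\Xi_A}_\infty\norm{\Xi_B}_\infty$. Apply \eqref{eq:young} at each step whose left argument contains $\rho_0''$, and this last inequality at every other step.
\end{proof}

\section{Some open problems}

We leave two questions.
\begin{enumerate}
\item The bound \eqref{eq:young} is tied to the Hilbert--Schmidt norm. Which quantity replaces the magic gap in an optimal one-step bound for the trace norm?
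\item The general convolutions of~\cite{BGJ}, including the amplifier, can rescale $p$ and $q$ by different factors. Then \eqref{eq:inv} can fail. What takes the place of \eqref{eq:split} in that case?
\end{enumerate}

\end{document}
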